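\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Pay}{\mathrm{Pay}}
\newcommand{\Leak}{\mathrm{Leak}}

\title{Hidden Data Brokers: When Can Optimal Procurement\\ Be Made Collusion-Proof?}
\author{Claude}
\date{Autonomous unpublished manuscript}

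\begin{document}
\maketitle

\begin{abstract}
A platform that buys content for generative AI may not know which creators bid through a common broker. We determine what it needs to know in the model of \citet{ai2026}. We assume independent positive costs with smooth positive densities and log-concave distribution functions, interim participation, and brokers who must elicit their clients' costs. Given a family of possible client sets, call a creator \emph{exposed} if her unit vector lies in the linear span of the indicator vectors of the sets that contain her. Suppose that no cost is uniformly distributed. We prove that, for every production technology, the platform can attain its optimal payment and leave no broker a profit \emph{if and only if} no creator is exposed. When someone is exposed, there are technologies in which every nearly optimal mechanism leaves some broker a profit bounded away from zero. Uniform costs are a real exception: with at least three creators, all brokers can be deterred for free in every technology exactly when all costs are uniform. Thus the conclusion of \citet{che2006} that collusion is costless does not extend to unknown coalitions. For regulation, we show that a broker need only disclose its number of clients and that, unless all costs are uniform, no disclosure rule with fewer categories works for every technology. Without disclosure, the optimum can be implemented by dividing a fixed fund into nonnegative shares, which caps every broker's profit at the optimal payment.
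\end{abstract}

\section{Introduction}\label{sec:intro}

Training data often reaches AI platforms through labeling firms, licensing agencies and creator unions. \citet{ai2026} study such markets in a model where content from one domain helps generative AI (GenAI) meet demand in others. They find the cheapest mechanism for buying directly from creators. They then show that a broker who signs a fixed-quantity contract lowers both revenue and welfare relative to their two-layer benchmarks. They conjecture that this loss is pervasive in three-layer markets, and they ask whether intermediaries earn excess profits and how they should be regulated.

If contracts are unrestricted and the platform knows whom the broker represents, the loss disappears. The platform can fix the total payment and let the broker bear the consequences of its choices \citep{melumad1995,che2006}. But a platform that receives many separate bids need not know which of them were prepared in the same office. This leads to our first question:

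{\centering\textit{How much must a platform know about the third layer to procure optimally?}\par}

We describe the platform's knowledge by a family $\cF$ of possible client sets. In Section~\ref{sec:model}, we give a linear-algebraic condition on $\cF$ under which one mechanism attains the two-layer optimum and deters every broker in $\cF$. The condition can hold even when the platform cannot name a single client. It can also fail with only three creators, so we ask:

{\centering\textit{When the platform knows less, must some broker earn a profit?}\par}

In Section~\ref{sec:leak}, we show that the condition is necessary for a guarantee across all technologies, provided no cost is uniformly distributed. The obstruction comes from data transferability. When one client's report affects another client's order, a broker can change the distribution of the reports while hardly changing any client's expected workload. The platform must then neutralize these changes for overlapping client sets, and the requirements contradict each other. An exact condition lets us take up the policy question:

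{\centering\textit{What should a regulator require of data brokers?}\par}

In Section~\ref{sec:reg}, we identify a disclosure rule with the fewest possible categories, and we bound what brokers can earn when nothing is disclosed.

\subsection{Our Contributions}

Our results on this model use Assumption~\ref{ass:cost}: costs are independent and positive, with smooth positive densities and log-concave distribution functions. Creators are risk neutral and join at the interim stage. A broker does not observe its clients' costs and cannot withdraw them from the platform.

\paragraph{A characterization of harmless market structures.}
Call creator $i$ \emph{exposed} if $e_i\in\operatorname{span}\{\one_S:i\in S\in\cF\}$. If no cost is uniform, the two-layer optimum can be protected against $\cF$ in every technology if and only if nobody is exposed (Theorem~\ref{thm:main}). The protecting mechanism is explicit. The sufficiency half also holds in every finite quasilinear environment with independent private types (Proposition~\ref{prop:general}).

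\paragraph{Broker profits that no nearly optimal mechanism removes.}
Suppose an exposed creator has a nonuniform cost. Then there are technologies in which the platform's overpayment plus the largest broker profit is bounded away from zero over all mechanisms. When demand falls on one other domain, costs are strictly convex and all content transfers to that domain, this happens for all but finitely many values of one transfer coefficient (Theorem~\ref{thm:leak} and Proposition~\ref{prop:generic}). Brokers with two clients can always be deterred for free. Brokers with at most three clients cannot, in general (Corollary~\ref{cor:three}).

\paragraph{Minimal disclosure and a cap on profits.}
It is enough for a broker to disclose how many clients it has. Unless all costs are uniform, no rule with fewer categories suffices for every technology (Theorem~\ref{thm:disclose}). We also implement the two-layer optimum by splitting a fixed fund into nonnegative shares, so that no broker can earn more than the optimal payment (Theorem~\ref{thm:fund}).

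\subsection{Related Works}

The closest results concern \emph{collusion under asymmetric information}. \citet{che2006} protect the principal's optimum from a coalition about whose membership she has some knowledge. \citet{safronov2018} and \citet{csoka2021} protect the \emph{efficient} outcome from all coalitions, and we use their sequential transfers. We study the \emph{payment-optimal} outcome against an arbitrary family of coalitions. To our knowledge, the span condition and its necessity are new. Appendix~\ref{app:related} gives a fuller comparison and credits the tools we borrow. All proofs are in the appendices.

\section{Content Procurement in Markets with Hidden Brokers}\label{sec:model}

\subsection{A Model of Hidden Intermediation}

We take the production model from \citet{ai2026}. There are $K\ge2$ domains, each with one creator. Creator $k$ produces $x_k$ units at cost $c_kx_k^{\rho_k}$, and only she knows $c_k$. In the variables $y_k=x_k^{\rho_k}$, the orders that meet the platform's demands $d_k\ge0$ form the closed convex set
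\[
\cI=\Big\{y\in\R_+^K:\ y_k^{1/\rho_k}+\sum_{j=1}^K\mu_{jk}\,y_j^{\gamma_{jk}/\rho_j}\ge d_k\ \text{ for all }k\in[K]\Big\}.
\]
Here $\rho_k\ge1$, while $\mu_{jk}\ge0$ and $\gamma_{jk}\in[0,1]$ describe transfer from domain $j$ to domain $k$. We call $(\rho,\mu,\gamma,d)$ a \emph{technology}. To the distributional assumptions of that paper we add smoothness and $a_k>0$.

\begin{assumption}[Costs]\label{ass:cost}
The costs are independent. Each $c_k$ has a positive $C^\infty$ density $f_k$ on $[a_k,b_k]$, where $0<a_k<b_k$, and its distribution function $F_k$ is log-concave.
\end{assumption}

This assumption is in force everywhere except in Proposition~\ref{prop:general}. Write $C=\prod_k[a_k,b_k]$ and $C_S=\prod_{k\in S}[a_k,b_k]$. The notation $\E[\,\cdot\mid c_k]$ means integration over everything except $c_k$, so it is defined at every $c_k$.

A \emph{mechanism} $\cM$ consists of bounded Borel maps $y:C\to\cI$ and $p:C\to\R^K$. With $Q_k=\E[y_k\mid c_k]$, $P_k=\E[p_k\mid c_k]$ and $U_k=P_k-c_kQ_k$, we require for all $k$, $c_k$ and $\hat c_k$ that
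\[
\text{IC: }\ U_k(c_k)\ge P_k(\hat c_k)-c_kQ_k(\hat c_k),\qquad\qquad \text{IR: }\ U_k(c_k)\ge0 .
\]
Its expected payment is $\Pay(\cM)=\E\sum_kp_k$. The virtual cost $\varphi_k(c_k)=c_k+F_k(c_k)/f_k(c_k)$ satisfies $\varphi_k'\ge1$. By \citet{myerson1981}, IC holds exactly when $Q_k$ is nonincreasing and the first identity below holds. The second identity follows from the first:
\begin{equation}\label{eq:myerson}
U_k(c_k)=U_k(b_k)+\int_{c_k}^{b_k}Q_k(z)\,dz,\qquad \E P_k=U_k(b_k)+\E[\varphi_kQ_k].
\end{equation}
Let $\Psi(v)=\min_{y\in\cI}v\cdot y$ for $v\in(0,\infty)^K$, and fix a Borel minimizer $y^*(c)$ at $v=\varphi(c)$. The least expected payment in the two-layer market is
\[
\OPT=\E\,\Psi(\varphi(c)).
\]
It is attained by mechanism $\cM_1$ of \citet{ai2026}, which orders $y^*$ and pays $p_k^*(c)=c_ky_k^*(c)+\int_{c_k}^{b_k}y^*_k(z,c_{-k})\,dz$. We write $Q_k^*,P_k^*,U_k^*$ for its interim quantities.

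We model a broker as the uninformed third party of \citet{laffont1997}. A \emph{coalition} is a set $S\subseteq[K]$ with $|S|\ge2$, and the platform knows a nonempty family $\cF$ of possible coalitions. Events unfold as follows.
\begin{enumerate}[nosep]
\item The platform commits to a mechanism, and the creators enroll.
\item A broker may secretly offer a side contract to the members of some $S\in\cF$.
\item If all members accept, the broker files their reports and collects their payments. Otherwise they report truthfully on their own. Creators outside $S$ report truthfully.
\end{enumerate}

\begin{definition}[Side contracts]
A side contract for $S$ consists of a possibly randomized Borel map $\sigma:C_S\to C_S$ and bounded Borel payments $t_k(c_S)$ to the clients $k\in S$. The platform receives $\hat c=(\sigma(c_S),c_{-S})$. Each pair $\tilde Q_k=\E[y_k(\hat c)\mid c_k]$, $\tilde P_k=\E[t_k\mid c_k]$ must satisfy IC and IR. The contract is \emph{acceptable} if $\tilde U_k:=\tilde P_k-c_k\tilde Q_k\ge U_k$ at every type of every client. Its \emph{profit} is $\E\sum_{k\in S}[p_k(\hat c)-t_k(c_S)]$.
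\end{definition}

Let $\Pi_S(\cM)\ge0$ be the supremum of the profit over acceptable side contracts. We call $\cM$ \emph{$\cF$-proof} if $\Pi_S(\cM)=0$ for all $S\in\cF$, and we define
\[
\Leak(\cF)=\inf_{\cM}\Big\{\Pay(\cM)-\OPT+\max_{S\in\cF}\Pi_S(\cM)\Big\}\ \ge\ 0.
\]
The two terms belong together. If a broker earns $\pi$ and the outsiders' IC and IR constraints survive its manipulation, then \eqref{eq:myerson}, applied to every creator, shows that the platform pays at least $\OPT+\pi$.

A union whose members keep their costs private is a broker that returns its profit as lump sums. Randomized or indirect mechanisms do not help the platform. Replacing one by its expected equilibrium outcome preserves feasibility, since $\cI$ is convex, and can only remove options from a broker.

\subsection{The Optimal Mechanism $\cM_7$ for Markets without Exposure}

\begin{definition}[Exposure]
The family $\cF$ \emph{exposes} creator $i$ if $e_i\in\operatorname{span}_\R\{\one_S:i\in S\in\cF\}$.
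\end{definition}

By linear algebra, $i$ is not exposed exactly when there is a vector $w^i\in\R^K$ with
\begin{equation}\label{eq:w}
w^i_i=1,\qquad \sum_{k\in S}w^i_k=0\quad\text{whenever } i\in S\in\cF.
\end{equation}
Nobody is exposed in any of the following cases.
\begin{itemize}[nosep]
\item Every coalition contains two fixed creators. Take $w^i=e_i-e_j$, where $j\ne i$ is one of the two.
\item Any two coalitions are nested or disjoint. Take $w^i=e_i-e_j$, where $j\neq i$ lies in the smallest coalition containing $i$, or $w^i=e_i$ if there is none.
\item All coalitions have the same size $s$. Take $w^i_k=-1/(s-1)$ for $k\ne i$.
\end{itemize}
Three coalitions already suffice to expose a creator, because
\begin{equation}\label{eq:triple}
e_i=\one_{\{i,j\}}+\one_{\{i,k\}}-\one_{\{i,j,k\}}.
\end{equation}

Let $Z_k(c)=\E[\Psi(\varphi(c))\mid c_1,\dots,c_k]$ and $\Delta_k=Z_k-Z_{k-1}$, with $Z_0=\OPT$. Define
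\[
g_k(c)=\varphi_k(c_k)\,y_k^*(c)-\Delta_k(c),\qquad h_k(c_k)=P_k^*(c_k)-\E[g_k\mid c_k].
\]
Algorithm~\ref{alg:M7} gives our mechanism. Its name continues the numbering of \citet{ai2026}.

\begin{algorithm}[htbp]
\caption{Mechanism $\cM_7$ for a family $\cF$ that exposes nobody.}\label{alg:M7}
\begin{algorithmic}
\STATE {\bfseries Input:} Reports $\hat c$.
\STATE Fix a solution $w^i$ of the linear system \eqref{eq:w} for each $i\in[K]$, independently of $\hat c$.
\STATE Order $y^*(\hat c)$, a minimizer of $\varphi(\hat c)\cdot y$ over $\cI$.
\STATE Pay each creator $k$ the amount $p_k(\hat c)=g_k(\hat c)+\sum_{i=1}^K w^i_k\,h_i(\hat c_i)$.
\STATE {\bfseries Output:} $(y^*(\hat c),p(\hat c))$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:suff}
Suppose $\cF$ exposes nobody. For every technology, $\cM_7$ satisfies IC and IR, has expected payment $\OPT$, and is $\cF$-proof. More strongly, every side contract for $S\in\cF$, acceptable or not, has profit at most zero. A contract with zero profit leaves the allocation almost surely unchanged and every client's interim utility unchanged.
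\end{theorem}

The payments $g_k$ apply the sequential transfers of \citet{safronov2018} and \citet{csoka2021} to virtual costs. They give every broker the right incentives, since a broker's expenditure is measured in virtual costs. A lone creator cares about her true cost, so she needs the correction $h_i$. The vector $w^i$ cancels this correction inside every possible coalition that contains her.

The stronger statement covers creators who cannot bypass the broker, as in the three-layer market of \citet{ai2026}. The mechanism can be run with $\cO(K)$ minimizations over $\cI$, because replacing each integral by a fresh one-sample estimate preserves all expected payments. Individual realized payments can be negative.

The construction extends to multi-dimensional types, including suppliers who work in several domains.

\begin{proposition}\label{prop:general}
Consider any quasilinear environment with finitely many outcomes, lotteries over them, and independent private types from finite sets. Each agent's cost depends on her own type and the outcome. The principal minimizes payments plus a known cost of the outcome, subject to Bayesian IC and interim IR. If $\cF$ exposes nobody, some optimal mechanism is $\cF$-proof.
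\end{proposition}

Uniform costs need no condition on $\cF$. In that case $y^*$ is efficient for costs shifted by constants, so the known construction for efficient rules applies.

\begin{proposition}\label{prop:uniform}
If every $F_k$ is uniform, then for every technology some mechanism with expected payment $\OPT$ is proof against all coalitions.
\end{proposition}

\section{Content Procurement in Markets with an Exposed Creator}\label{sec:leak}

Exposure defeats the particular payments in $\cM_7$. We now give conditions under which it defeats all payment rules, even when the platform may also perturb the allocation.

\subsection{A Lower Bound for All Mechanisms}

Call an instance \emph{coupled} if $\Psi$ is $C^\infty$ near $\varphi(C)$ and, for all $j\ne k$, the mixed derivative $\Psi_{jk}$ has no zero on $\varphi(C)$. Then $y^*=\nabla\Psi\circ\varphi$, and every report affects every order. For a fixed creator $i$, write $\partial_i=\partial/\partial c_i$ and
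\[
A_k(c_i)=\E[\varphi_k\,\partial_iy_k^*\mid c_i],\qquad B_k(c_i)=\E[\partial_iy_k^*\mid c_i]\qquad(k\in[K]).
\]
Call $i$ \emph{degenerate} if the function $c_iB_i(c_i)$ is a linear combination of these $2K$ functions. This is a very restrictive condition, as Proposition~\ref{prop:generic} will show.

\begin{theorem}\label{thm:leak}
If the instance is coupled and $\cF$ exposes a creator who is not degenerate, then $\Leak(\cF)>0$.
\end{theorem}

The difficulty is that a broker faces its own screening problem. It must keep every type of every client truthful and willing to sign. We address this in three steps.

First, the broker distorts the distribution of creator $i$'s report by an amount $\theta$, which may have either sign. Second, it rearranges its clients' reports by a flow that preserves their joint distribution. The flow does not affect the platform's expected payments. We choose it to cancel the first-order effect of the distortion on every client's interim allocation. If the mechanism orders $y^*$, the entire manipulation then costs the broker only $\cO(\theta^2)$.

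Third, all coalitions containing $i$ can induce \emph{the same} distribution of reports. To deter them, the platform must make the total payment to each of them insensitive to $\theta$. Exposure then makes the payment to $i$ insensitive to $\theta$, and this contradicts her IC constraint. Appendix~\ref{app:leak} makes the argument uniform over all mechanisms, however large or irregular their payments.

\subsection{Data Transferability Creates the Leak}

Call a technology \emph{single-target} with target $o$ if $d_o>0$, all other demands are zero, and $\rho_k>1$, $\mu_{ko}>0$ and $\gamma_{ko}>0$ for every $k$. The platform then buys from all domains in order to train GenAI for one of them.

\begin{proposition}\label{prop:generic}
Every single-target technology gives a coupled instance. Fix $i\ne o$ and all parameters except $\mu_{io}$. If $F_i$ is not uniform, then $i$ is degenerate for at most $2K-2$ values of $\mu_{io}$. If $f_i(c_i)\propto e^{-c_i}$, there is no such value.
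\end{proposition}

The zero demands are only a convenience. The optimal orders are bounded away from zero near $\varphi(C)$. Sufficiently small positive demands therefore leave $\Psi$ unchanged there, and they preserve both coupling and nondegeneracy.

\subsection{The Characterization}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:cost} holds and no $F_k$ is uniform. For any family $\cF$, the following are equivalent.
\begin{enumerate}[nosep,label=(\alph*)]
\item $\cF$ exposes nobody.
\item For every technology, some $\cF$-proof mechanism has expected payment $\OPT$.
\item For every technology, $\Leak(\cF)=0$.
\end{enumerate}
The same equivalence holds within any one coupled instance that has no degenerate creator.
\end{theorem}

\begin{corollary}\label{cor:three}
The family of all pairs can always be deterred at expected payment $\OPT$. For $K\ge3$, the family of all coalitions can be deterred at expected payment $\OPT$ in every technology if and only if all costs are uniform. If $K\geq3$ and some cost is not uniform, there are a technology and a $\delta>0$ such that every mechanism with $\Pay(\cM)\le\OPT+\delta$ leaves a profit of at least $\delta$ to a broker with two or three clients.
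\end{corollary}

This answers the question of \citet{ai2026} about excess profits within our model of hidden brokers. A broker with no information and no productive role can profit, although every creator is free to deal with the platform directly.

\section{Regulation of Hidden Brokers}\label{sec:reg}

\subsection{The Minimal Disclosure Rule}

Suppose a broker may have at most $s$ clients, where $2\le s\le K$. A \emph{disclosure rule} partitions $\{S:2\le|S|\le s\}$ into categories. The regulator verifies and announces the category of the broker's proposed client set, and the platform then chooses its mechanism. That mechanism must still satisfy IC and IR, because creators can refuse the broker. The rule is \emph{sufficient} if every category has zero leak in every technology.

\begin{theorem}\label{thm:disclose}
Disclosing the number of clients is a sufficient rule with $s-1$ categories. If at least one cost is not uniform, every sufficient rule has at least $s-1$ categories.
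\end{theorem}

No client has to be named. For the lower bound, \eqref{eq:w} turns a sufficient rule into a collection of hyperplanes covering all but one vertex of a cube, and the theorem of \citet{alon1993} applies.

\subsection{The Creator Fund $\cM_8$ for Markets without Disclosure}

Under $\cM_1$, a broker's profit can be an arbitrarily large multiple of $\OPT$. For example, let $\cI=\{y\ge0:\sum_ky_k\ge1\}$ and let all costs be uniform on $[1/K,1+1/K]$. Then $\cM_1$ is a second-price auction and $\OPT\le3/K$. A broker for all creators can raise the losing bids to the top of the support and earn more than $1-3/K$. A different payment rule always prevents this.

\begin{theorem}\label{thm:fund}
For every technology, there is a mechanism $\cM_8$ with allocation $y^*$ and interim payments $P_k^*$ such that
\[
p_k(c)\ge0\quad\text{and}\quad\sum_kp_k(c)\le\OPT\qquad\text{for all }c\in C,
\]
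and the sum equals $\OPT$ almost surely. Consequently $\Pi_S(\cM_8)\le\OPT$ for every coalition, and $\Leak(\cF)\le\OPT$ for every family.
\end{theorem}

The platform can therefore announce a fund of size $\OPT$ in advance and use the reports only to divide it. Under $\cM_8$, a lump-sum license fee of $\OPT$ removes every broker's gain. The proof treats the shares of the fund as winning probabilities in an auction and verifies the inequalities of \citet{border1991}.

\section{Conclusion and Discussion}

For nonuniform costs, we have characterized the families of hidden brokers that a platform can deter for free in every technology. The answer depends only on linear relations among the possible client sets. It shows why a known cartel can be harmless while an unknown group of two or three creators is not, and it identifies the client count as a minimal disclosure.

Several questions remain. We show that the leak can be positive and never exceeds $\OPT$, but we do not determine its worst-case size. Our characterization leaves open the mixed case in which every exposed creator has a uniform cost and some other creator does not. The lower bound needs a smooth allocation $y^*$, so does the span condition also govern single-unit auctions? What changes if a broker can withdraw its clients after learning their costs? Finally, we do not address mechanism $\cM_3$ of \citet{ai2026}, where the union already knows all its members' costs.

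\appendix

\section{Omitted Details in Section~\ref{sec:intro}}
\subsection{Related Works}\label{app:related}

\paragraph{Collusion under Asymmetric Information.}
Our side contracts, including the outside option after a refusal, follow \citet{laffont1997}. \citet{che2006} show that collusion is costless in a large class of environments. Their extension to subgroups relies on identifying at least two of the colluders, which corresponds to our first example after \eqref{eq:w}. Their guarantee is stronger than ours in one respect: it protects the principal however the coalition chooses among feasible manipulations, whereas we show that no manipulation benefits the coalition. \citet{che2009} allow collusion on participation in single-item auctions with known cartels.

\paragraph{Unknown Coalitions.}
\citet{safronov2018} and \citet{csoka2021} obtain collusion-resistant efficient mechanisms by processing reports in sequence and charging each agent her expected externality. Proposition~\ref{prop:uniform} is a direct application of their idea. Theorem~\ref{thm:leak} shows that protection against all coalitions does not carry over from efficient to payment-optimal rules. \citet{guo2020} studies coalition-proof efficient implementation with correlated information, and \citet{guo2022} study belief-free full implementation with unknown coalitions. \citet{kudva2025} design auctions that use side information about colluders.

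\paragraph{Multi-Layer Markets.}
\citet{melumad1995} and \citet{mookherjee2004} compare direct procurement with delegation in known hierarchies. \citet{liu2026} study a single-item seller who reaches bidders through one intermediary. In these works and in \citet{ai2026}, the principal knows the market structure.

\paragraph{Technical Tools.}
The resampling in Lemma~\ref{lem:repair} is due to \citet{hartline2010}. The polynomial argument for Theorem~\ref{thm:disclose} is that of \citet{alon1993}. Implementations with a constant total transfer go back to \citet{eso1999} and are central to \citet{che2006}. The point of Theorem~\ref{thm:fund} is that all shares can also be nonnegative.

\section{Omitted Details in Section~\ref{sec:model}}

\begin{lemma}\label{lem:basic}
The rule $y^*$ is bounded, and $y_k^*$ is nonincreasing in $c_k$. For each fixed $c_k$, the minimizer at $\varphi(c)$ is unique for almost every $c_{-k}$. The function $Q_k^*$ is continuous.
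\end{lemma}
\begin{proof}
We have $a_ky_k^*(c)\le\Psi(\varphi(c))\le\Psi(\varphi(b))$. Every minimizer at $v$ is a supergradient of the concave function $\Psi$ at $v$. Monotonicity follows because $\varphi_k$ is strictly increasing.

The points where $\Psi$ is not differentiable form a Lebesgue-null set. This set is a cone, because $\Psi$ is homogeneous. By Fubini's theorem and scaling, its slice at every fixed $v_k>0$ is null in $\R^{K-1}$. Each $\varphi_j$ is a diffeomorphism onto its image, so for fixed $c_k$ the function $\Psi$ is differentiable at $\varphi(c)$ for almost every $c_{-k}$. At such points the supergradient is unique and every selection of supergradients is continuous. Bounded convergence gives the last claim.
\end{proof}

We also use the following observation. For all fixed values of the other coordinates, $\int\Delta_k\,dF_k=0$. Under a side contract for $S$, the report of an outsider has law $F_k$ and is independent of all other reports. Hence
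\begin{equation}\label{eq:outsider}
\E\,\Delta_k(\hat c)=0\qquad\text{for every }k\notin S.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:suff}}
The increments $\Delta_k$ sum to $\Psi(\varphi(c))-\OPT$. Therefore
\begin{equation}\label{eq:sumg}
\sum_kg_k(c)=\OPT\qquad\text{for every }c\in C.
\end{equation}
By \eqref{eq:myerson}, $\E g_k=\E[\varphi_ky_k^*]=\E P_k^*$, so $\E h_k=0$. Independence and $w_k^k=1$ now give
\[
\E[p_k\mid c_k]=\E[g_k\mid c_k]+h_k(c_k)=P_k^*(c_k).
\]
Thus $\cM_7$ has the same interim allocations and payments as $\cM_1$. It satisfies IC and IR, and it pays $\OPT$ in expectation.

Take any side contract for $S\in\cF$. In $\sum_{k\in S}p_k(\hat c)$, the coefficient of $h_i(\hat c_i)$ vanishes for $i\in S$ by \eqref{eq:w}. For $i\notin S$ we have $\E h_i(\hat c_i)=0$. By \eqref{eq:sumg} and \eqref{eq:outsider}, the broker collects
\[
\E\sum_{k\in S}p_k(\hat c)=\OPT-\E\sum_{k\notin S}g_k(\hat c)=\OPT-\E\sum_{k\notin S}\varphi_k(c_k)\,y_k^*(\hat c).
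\]
By \eqref{eq:myerson} applied to the side contract, $\E t_k=\tilde U_k(b_k)+\E[\varphi_k(c_k)y_k^*(\hat c)]$ for $k\in S$. The profit is therefore
\[
-\,\E\big[\varphi(c)\cdot y^*(\hat c)-\Psi(\varphi(c))\big]-\sum_{k\in S}\tilde U_k(b_k).
\]
The bracket is nonnegative because $y^*(\hat c)\in\cI$, and $\tilde U_k(b_k)\ge0$ by IR. So the profit is at most zero.

If the profit is zero, then $\tilde U_k(b_k)=0$ for all $k\in S$, and $y^*(\hat c)=y^*(c)$ almost surely by Lemma~\ref{lem:basic}. Hence $\tilde Q_k=Q_k^*$ almost everywhere, and \eqref{eq:myerson} gives $\tilde U_k=U_k^*$. \qed

\subsection{Proof of Proposition~\ref{prop:general}}
Denote types by $c_k$, discarding those of probability zero. Denote outcomes by $x$ and the principal's own cost by $\ell(x)$. Extend all functions of $x$ linearly to lotteries. The principal's problem is a feasible, bounded linear program. Let $\OPT$ be its value, and let $x^*(c)$ and $P_k^*$ be the outcome rule and interim payments of an optimal solution.

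Take optimal dual multipliers for the IC and IR constraints, and add up agent $k$'s constraints with these weights. Payments are free variables, so dual feasibility says that the payment terms add up to $\E P_k$. The remaining terms are linear in the conditional laws of $x$ given $c_k$. We obtain a function $\Phi_k$ such that
\begin{equation}\label{eq:dual}
\E P_k\ge\E\,\Phi_k(c_k,x)
\end{equation}
for all interim payments and outcome laws that satisfy IC and IR for agent $k$. Complementary slackness gives equality at the optimal solution. That solution also minimizes the Lagrangian, so $x^*(c)$ minimizes $\ell(x)+\sum_k\Phi_k(c_k,x)$ for every $c$. The expectation of this minimum is $\OPT$.

Define $\Delta_k$ with this minimum in place of $\Psi(\varphi(c))$. Put $g_k=\Phi_k(c_k,x^*(c))-\Delta_k$, and define $h_k$ and $p_k$ as in $\cM_7$. Again $\E h_k=0$ and $\E[p_k\mid c_k]=P_k^*$, so the mechanism is optimal. Now $\sum_kg_k=\OPT-\ell(x^*)$. The preceding proof, with \eqref{eq:dual} in place of \eqref{eq:myerson}, bounds the profit of any $S\in\cF$ by
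\[
\OPT-\E\Big[\ell(x^*(\hat c))+\sum_k\Phi_k(c_k,x^*(\hat c))\Big].
\]
This is at most zero by the pointwise optimality of $x^*(c)$. \qed

\subsection{Proof of Proposition~\ref{prop:uniform}}
Here $\varphi_k=2c_k-a_k$. Order $y^*$ and pay $p_k=c_ky_k^*-\frac12\Delta_k+\E U_k^*$. As a function of $c_k$, the value $\Psi(\varphi(c))$ is concave with supergradient $2y_k^*$. Hence
\[
\E[\Delta_k\mid c_k]=\E[\Psi(\varphi(c))\mid c_k]-\OPT=-2\big(U_k^*(c_k)-\E U_k^*\big),
\]
and the interim payments are $P_k^*$.

Take an acceptable side contract for any $S$. Since $\hat c-c=\frac12(\varphi(\hat c)-\varphi(c))$,
\[
\sum_{k=1}^K\big[p_k(\hat c)-c_ky_k^*(\hat c)\big]=\tfrac12\big(\OPT-\varphi(c)\cdot y^*(\hat c)\big)+\sum_{k=1}^K\E U_k^*.
\]
The right side has expectation at most $\sum_k\E U_k^*$. By \eqref{eq:outsider}, each outsider's term on the left has expectation $\E U_k^*$. The clients' terms add up, in expectation, to the profit plus $\sum_{k\in S}\E\tilde U_k$. Since $\tilde U_k\ge U_k^*$, the profit is at most zero. \qed

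\section{Omitted Details in Section~\ref{sec:leak}}

\subsection{Proof of Theorem~\ref{thm:leak}}\label{app:leak}
Fix an exposed creator $i$ who is not degenerate. Constants in $\cO(\cdot)$ depend only on the distributions, the technology and $\cF$. In particular, they do not depend on the mechanism.

Let $\zeta(c_i)=(c_i-a_i)(b_i-c_i)$. Project $c_iB_i$ orthogonally onto $\operatorname{span}\{A_k,B_k:k\in[K]\}$ in $L^2(\zeta f_i)$. The residual is smooth, and it is nonzero because $i$ is not degenerate. Multiplying it by $\zeta$ and normalizing gives a smooth function $\xi(c_i)$ with
\begin{equation}\label{eq:xi}
\xi(a_i)=\xi(b_i)=0,\qquad \E[\xi A_k]=\E[\xi B_k]=0\ \text{ for all }k,\qquad \E[\xi\,c_iB_i]=1.
\end{equation}
For small $|\theta|$, the function $F^\theta=F_i-\theta f_i\xi$ is a distribution function on $[a_i,b_i]$ whose density lies between $f_i/2$ and $2f_i$. For every bounded Borel $G$ we have the exact identity
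\begin{equation}\label{eq:L}
\int G\,dF^\theta=\int G\,dF_i+\theta L(G),\qquad L(G):=-\int_{a_i}^{b_i}G\,(f_i\xi)'.
\end{equation}
The functional $L$ vanishes on constants, and $|L(G)|=\cO(\E|G|)$. Since $(P_i^*)'=c_i(Q_i^*)'=c_iB_i$, integration by parts gives
\begin{equation}\label{eq:LP}
L(P_i^*)=\E[\xi\,c_iB_i]=1.
\end{equation}

The following lemma is the main step.

\begin{lemma}\label{lem:flow}
Let $S$ be a coalition containing $i$. For small $|\theta|$ there is a smooth map $\sigma_\theta:C_S\to C_S$ such that $\hat c=(\sigma_\theta(c_S),c_{-S})$ satisfies:
\begin{enumerate}[nosep,label=(\roman*)]
\item $\hat c$ has law $F^\theta\otimes F_{-i}$;
\item $\E[y_k^*(\hat c)\mid c_k]=Q_k^*(c_k)+\cO(\theta^2)$ for every $k\in S$, uniformly in $c_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T_\theta:C_S\to C_S$ replace $c_i$ by $(F^\theta)^{-1}(F_i(c_i))$ and fix the other coordinates. It produces the law in (i). It is smooth in $(\theta,c_S)$, and its $\theta$-derivative at $0$ is $\xi(c_i)e_i$. Its first-order effect on client $k$'s interim allocation is thus
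\[
q_k(c_k)=\E[\xi(c_i)\,\partial_iy_k^*\mid c_k].
\]
For each $k\in S$ we construct a vector field that cancels $q_k$ and has no first-order effect on the other clients.

Put $J(c_k)=\int_{a_k}^{c_k}q_kf_k$. By \eqref{eq:xi} and integration by parts,
\[
J(a_k)=0,\qquad J(b_k)=\E[\xi B_k]=0,\qquad \int_{a_k}^{b_k}J\varphi_k'=-\E[\varphi_kq_k]=-\E[\xi A_k]=0.
\]
Choose a partner $j\in S\setminus\{k\}$ and a smooth function $N(c_j)$ with $N(a_j)=N(b_j)=0$ and $\int_{a_j}^{b_j} N\varphi_j'=1$. Define
\[
W(c_j,c_k)=\E[\Psi_{jk}(\varphi(c))\mid c_j,c_k],\qquad \chi(c_j,c_k)=\frac{J(c_k)N(c_j)}{W(c_j,c_k)}.
\]
The instance is coupled, so $\Psi_{jk}$ has constant sign on the connected set $\varphi(C)$, and $W$ has no zero. Thus $\chi$ is smooth and vanishes on the boundary of its rectangle. Let $X^k$ be the vector field on $C_S$ whose only nonzero components are
\[
X^k_k=\frac{\partial_j\chi}{f_jf_k},\qquad X^k_j=-\frac{\partial_k\chi}{f_jf_k}.
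\]
It is tangent to every face of $C_S$, and $\operatorname{div}\big(X^k\prod_{l\in S}f_l\big)=0$.

We compute $\E[X^k\cdot\nabla y_l^*\mid c_l]$ for each client $l$. For $l\in\{j,k\}$, write $Y_l=\E[y_l^*\mid c_j,c_k]$. The symmetry of the Hessian of $\Psi$ gives $\partial_jY_k=W\varphi_j'$ and $\partial_kY_j=W\varphi_k'$. Integrating by parts in $c_j$,
\begin{align*}
f_k\,\E[X^k\cdot\nabla y_k^*\mid c_k]
&=\int(\partial_j\chi\,\partial_kY_k-\partial_k\chi\,\partial_jY_k)\,dc_j\\
&=-\frac{d}{dc_k}\int\chi\,\partial_jY_k\,dc_j=-J'\int N\varphi_j'=-q_kf_k.
\end{align*}
Integrating by parts in $c_k$,
\begin{align*}
f_j\,\E[X^k\cdot\nabla y_j^*\mid c_j]
&=\int(\partial_j\chi\,\partial_kY_j-\partial_k\chi\,\partial_jY_j)\,dc_k\\
&=\frac{d}{dc_j}\int\chi\,\partial_kY_j\,dc_k=N'\int J\varphi_k'=0.
\end{align*}
For $l\notin\{j,k\}$, fix all coordinates except $c_j$ and $c_k$. Integration by parts gives
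\[
\iint(\partial_j\chi\,\partial_ky_l^*-\partial_k\chi\,\partial_jy_l^*)\,dc_j\,dc_k=0,
\]
so the effect on $l$ is also zero.

The sum $X=\sum_{k\in S}X^k$ therefore satisfies $\E[X\cdot\nabla y_k^*\mid c_k]=-q_k$ for every $k\in S$. It is smooth and tangent to the faces, so it generates a smooth flow $\Theta_\theta$ on $C_S$. By Liouville's theorem, this flow preserves the law of $c_S$.

Set $\sigma_\theta=T_\theta\circ\Theta_\theta$. Then (i) holds. The function $\E[y_k^*(\hat c)\mid c_k]$ is smooth in $(\theta,c_k)$. At $\theta=0$ it equals $Q_k^*$, and its $\theta$-derivative is $q_k-q_k=0$. Taylor's theorem gives (ii).
\end{proof}

A general mechanism need not be smooth, and a manipulation may destroy the monotonicity of its interim allocations. We repair this by the resampling method of \citet{hartline2010}.

\begin{lemma}\label{lem:repair}
Let $\cM=(y,p)$ be a mechanism, let $\sigma:C_S\to C_S$ be Borel, and put $G_k=\E[y_k(\sigma(c_S),c_{-S})\mid c_k]$. Suppose $\delta>0$ and $\E|G_k-Q_k|\le\delta$ for all $k\in S$. Then there is an acceptable side contract whose reports have the law of $\sigma(c_S)$ and which satisfies $\E t_k\le\E P_k+\cO(\delta)$ for all $k\in S$.
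\end{lemma}
\begin{proof}
Fix $k\in S$. For a function $G$ on $[a_k,b_k]$, write $\Gamma_G(r)=\int_0^rG(F_k^{-1}(z))\,dz$. Then $\Gamma_{Q_k}$ is concave and $|\Gamma_{G_k}-\Gamma_{Q_k}|\le\delta$. Choose a finite grid in $[0,1]$, containing $0$ and $1$, on which the linear interpolant of $\Gamma_{G_k}$ has uniform error at most $\delta$. Let $\Gamma$ be the least concave majorant of this interpolant. The concave function $\Gamma_{Q_k}+\delta$ also lies above the interpolant, so
\begin{equation}\label{eq:Gamma}
\Gamma_{Q_k}-2\delta\le\Gamma\le\Gamma_{Q_k}+\delta.
\end{equation}
At its endpoints and breakpoints, $\Gamma$ agrees with $\Gamma_{G_k}$. These points divide $[a_k,b_k]$, through $F_k^{-1}$, into finitely many intervals. On each interval the slope of $\Gamma$ is the conditional mean of $G_k$.

The broker replaces each client's report by an independent draw from $F_k$ conditioned on the interval containing that report. It then applies $\sigma$. Resampling preserves the product law of $c_S$. So the filed reports have the required law, and $\tilde Q_k$ is the step function of these conditional means. Thus $\tilde Q_k$ is nonincreasing and $\Gamma_{\tilde Q_k}=\Gamma$.

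By \eqref{eq:Gamma} and integration by parts, $\int_z^{b_k}\psi\,(\tilde Q_k-Q_k)\,dF_k=\cO(\delta)$ uniformly in $z$, for each fixed $C^1$ function $\psi$. The choices $\psi=1/f_k$ and $\psi=\varphi_k$ give
\[
\epsilon_k:=\sup_z\Big|\int_z^{b_k}(\tilde Q_k-Q_k)\Big|=\cO(\delta),\qquad \E[\varphi_k(\tilde Q_k-Q_k)]=\cO(\delta).
\]
Pay client $k$ the amount $t_k=c_k\tilde Q_k(c_k)+\int_{c_k}^{b_k}\tilde Q_k+U_k(b_k)+\epsilon_k$. By \eqref{eq:myerson}, the contract is IC, it satisfies $\tilde U_k\ge U_k\ge0$, and $\E t_k\le\E P_k+\cO(\delta)$.
\end{proof}

We now finish the proof. Let $\cM=(y,p)$ be any mechanism, and put $\eta=\E\|y(c)-y^*(c)\|_1$.

\paragraph{Mechanisms close to $y^*$ leave a profit.}
Write $e_i=\sum_S\lambda_S\one_S$, where the sum runs over the sets $S\in\cF$ containing $i$. Put $\Lambda=\sum_S|\lambda_S|$ and $\bar p_S(c_i)=\E[\sum_{k\in S}p_k\mid c_i]$. Then $\sum_S\lambda_S\bar p_S=P_i$. By \eqref{eq:myerson},
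\[
P_i-P_i^*=U_i(b_i)+c_i(Q_i-Q_i^*)+\int_{c_i}^{b_i}(Q_i-Q_i^*).
\]
Together with \eqref{eq:LP}, this gives $L(P_i)=1+\cO(\eta)$. For sufficiently small $\eta$ we have $L(P_i)\ge1/2$, so one of these sets $S$ satisfies $|L(\bar p_S)|\ge1/(2\Lambda)$.

Apply Lemma~\ref{lem:flow} to this $S$, with $\theta\neq0$ of the same sign as $L(\bar p_S)$. The density of $\hat c$ is at most twice that of $c$. Hence $G_k=\E[y_k(\hat c)\mid c_k]$ satisfies
\[
\E|G_k-Q_k|\le\E|y_k(\hat c)-y_k^*(\hat c)|+\cO(\theta^2)+\E|Q_k^*-Q_k|\le3\eta+\cO(\theta^2).
\]
Lemma~\ref{lem:repair} gives an acceptable side contract that costs the broker at most $\sum_{k\in S}\E P_k+\cO(\theta^2+\eta)$. By \eqref{eq:L}, the broker collects exactly $\sum_{k\in S}\E P_k+\theta L(\bar p_S)$. Therefore
\[
\Pi_S(\cM)\ge\frac{|\theta|}{2\Lambda}-\cO(\theta^2+\eta).
\]
First fix a small value $\theta_0>0$ of $|\theta|$, and then a small $\eta_0>0$, both independent of $\cM$. Every mechanism with $\eta\le\eta_0$ then leaves some $S\in\cF$ a profit of at least $\theta_0/(4\Lambda)$.

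\paragraph{Mechanisms far from $y^*$ overpay.}
Fix $c$, and let $v=\varphi(c)$. For small $\varepsilon>0$, let $z$ be the vector with $z_k=-\varepsilon\operatorname{sign}(y_k-y_k^*)$. Since $y\in\cI$ and $\Psi$ is smooth near the compact set $\varphi(C)$,
\[
(v+z)\cdot y\ \ge\ \Psi(v+z)\ \ge\ \Psi(v)+z\cdot y^*-\cO(\varepsilon^2).
\]
So $v\cdot y-\Psi(v)\ge\varepsilon\|y-y^*\|_1-\cO(\varepsilon^2)$. Taking expectations and using \eqref{eq:myerson} and IR, we get
\[
\Pay(\cM)-\OPT\ge\varepsilon\eta-\cO(\varepsilon^2).
\]
For a small fixed $\varepsilon_0>0$, every mechanism with $\eta>\eta_0$ therefore overpays by at least $\varepsilon_0\eta_0/2$.

The two cases give $\Leak(\cF)\ge\min\{\theta_0/(4\Lambda),\ \varepsilon_0\eta_0/2\}>0$. \qed

\subsection{Proof of Proposition~\ref{prop:generic}}

\paragraph{Coupling.}
The only nontrivial constraint is $\sum_kH_k(y_k)\ge d_o$, where
\[
H_k(y)=\mu_{ko}\,y^{\gamma_{ko}/\rho_k}+\one\{k=o\}\,y^{1/\rho_o}.
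\]
All exponents lie in $(0,1)$. So $D_k=(H_k')^{-1}$ is a real-analytic bijection of $(0,\infty)$ with $D_k'<0$. By the Lagrange conditions, the minimizer at $v$ is $y_k=D_k(v_k/\nu)$, where $\nu>0$ solves
\begin{equation}\label{eq:nu}
\sum_kH_k\big(D_k(v_k/\nu)\big)=d_o.
\end{equation}
The left side increases from $0$ to $\infty$ in $\nu$. Its derivative is positive in $\nu$ and negative in each $v_k$. By the implicit function theorem, $\nu$ is analytic in $v$ and $\partial\nu/\partial v_k>0$. Hence $\Psi$ is analytic, and for $j\ne k$,
\[
\Psi_{jk}=\frac{\partial y_j}{\partial v_k}=-D_j'(v_j/\nu)\,\frac{v_j}{\nu^2}\,\frac{\partial\nu}{\partial v_k}>0.
\]

\paragraph{Dependence on $\mu_{io}$.}
Write $\gamma_{io}/\rho_i=\kappa/(1+\kappa)$ with $\kappa>0$. Since $i\ne o$, we have $D_i(z)=m'z^{-1-\kappa}$ and $H_i(D_i(z))=mz^{-\kappa}$, where $m$ and $m'$ are fixed positive multiples of $\mu_{io}^{1+\kappa}$. With $u=mv_i^{-\kappa}$, equation \eqref{eq:nu} becomes
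\[
u\,\nu^\kappa+\sum_{k\ne i}H_k\big(D_k(v_k/\nu)\big)=d_o.
\]
Its solution $\nu(u,v_{-i})$ does not involve $\mu_{io}$. The implicit function theorem applies at every $u\ge0$, including $u=0$. For $k\neq i$, the function $\omega_k(u,v_{-i})=\partial(\nu^{1+\kappa})/\partial v_k$ is therefore analytic and positive there, and
\begin{equation}\label{eq:omega}
\Psi_{ik}(v)=m'v_i^{-1-\kappa}\,\omega_k(u,v_{-i}).
\end{equation}
Let $\mathcal R$ be the linear space of functions
\[
R(u)=\frac{\sum_{k\ne i}\E\big[(\alpha_k\varphi_k+\beta_k)\,\omega_k(u,\varphi_{-i})\big]}{\sum_{k\ne i}\E\big[\varphi_k\,\omega_k(u,\varphi_{-i})\big]},\qquad \alpha_k,\beta_k\in\R.
\]
This space does not depend on $\mu_{io}$, and its dimension is at most $2K-2$. Its members are analytic on $[0,\infty)$, since the expectations are integrals of analytic functions over a compact set. They are bounded, since $\omega_k>0$ and $\varphi_k\ge a_k>0$.

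\paragraph{A consequence of degeneracy.}
Homogeneity of $\Psi$ gives $\sum_kv_k\Psi_{ik}(v)=0$. Thus $\varphi_iB_i=A_i=-\sum_{k\ne i}A_k<0$. If $i$ is degenerate, we can use this identity to eliminate $A_i$ and write
\[
c_iB_i=\beta B_i-\sum_{k\ne i}(\alpha_kA_k+\beta_kB_k).
\]
Divide by $B_i=-\varphi_i^{-1}\sum_{k\ne i}A_k$, and use \eqref{eq:omega} together with $\partial_iy_k^*=\Psi_{ik}\varphi_i'$. We obtain $\beta\in\R$ and $R\in\mathcal R$ such that
\begin{equation}\label{eq:inverse}
\varphi_i^{-1}(t)=\beta+t\,R(mt^{-\kappa})\qquad\text{for all }t\in\varphi_i([a_i,b_i]).
\end{equation}

\paragraph{Counting the exceptions.}
Suppose \eqref{eq:inverse} holds for $2K-1$ distinct values $m_l$, with constants $\beta^{(l)}$ and functions $R_l$. The right sides are analytic on $(0,\infty)$ and agree on an interval, so they agree for all $t>0$. Let $t\to0$. Since the $R_l$ are bounded, all $\beta^{(l)}$ are equal. Hence $r(u):=R_l(m_lu)$ does not depend on $l$.

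The $2K-1$ functions $r(u/m_l)$ lie in $\mathcal R$. So $\sum_l\tau_l\,r(u/m_l)=0$ for some coefficients $\tau_l$, not all zero. If $r_n$ is the $n$th Taylor coefficient of $r$ at $0$, then $r_n\sum_l\tau_lm_l^{-n}=0$. For large $n$ the sum is nonzero, because the smallest $m_l$ with $\tau_l\ne0$ dominates it. Thus $r$ is a polynomial. It is bounded on $[0,\infty)$, so it is constant.

By \eqref{eq:inverse}, $\varphi_i$ is affine, and so is $F_i/f_i$. At $a_i$, the latter function has value $0$ and derivative $1$. Therefore $F_i/f_i=c_i-a_i$, which means that $F_i$ is uniform. This proves the bound $2K-2$.

Finally, suppose $f_i\propto e^{-c_i}$. Then $\varphi_i(c_i)=c_i+e^{c_i-a_i}-1$, and this formula has an analytic inverse on $\R$. So \eqref{eq:inverse} would extend to all $t>0$. As $t\to\infty$, its left side is asymptotic to $\log t$. But $R$ is analytic at $0$, so $tR(mt^{-\kappa})$ is either identically zero or asymptotic to a nonzero multiple of a power of $t$. This is a contradiction. \qed

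\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:three}}
Theorem~\ref{thm:suff} shows that (a) implies (b), and (b) implies (c) by definition. Suppose $i$ is exposed. Choose a target $o\ne i$ and, by Proposition~\ref{prop:generic}, a single-target technology in which $i$ is not degenerate. Theorem~\ref{thm:leak} shows that (c) fails. This step uses only that $F_i$ is not uniform. The statement for a single instance follows directly from Theorems~\ref{thm:suff} and~\ref{thm:leak}.

For the corollary, the family of pairs exposes nobody because its members have equal size. The uniform case is Proposition~\ref{prop:uniform}. If $K\ge3$ and $F_i$ is not uniform, let $\cF$ consist of the three coalitions in \eqref{eq:triple}. Choose a technology as above and take $\delta=\Leak(\cF)/3$. \qed

\section{Omitted Details in Section~\ref{sec:reg}}

\subsection{Proof of Theorem~\ref{thm:disclose}}
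Coalitions of a single size expose nobody, so the first claim follows from Theorem~\ref{thm:suff}.

Let $F_i$ be nonuniform, and consider a sufficient rule with $n$ categories. By Theorem~\ref{thm:leak} and Proposition~\ref{prop:generic}, no category exposes $i$. For category $l$, let $w^{(l)}$ solve \eqref{eq:w} for creator $i$. Fix $T\subseteq[K]\setminus\{i\}$ with $|T|=s-1$, and consider the polynomial
\[
G(x)=\prod_{l=1}^n\Big(1+\sum_{k\in T}w_k^{(l)}x_k\Big).
\]
We have $G(0)=1$. Every other $x\in\{0,1\}^T$ defines a coalition $\{i\}\cup\{k:x_k=1\}$. This coalition belongs to some category, so $G(x)=0$. Therefore
\[
\sum_{x\in\{0,1\}^T}(-1)^{\sum_kx_k}\,G(x)=1.
\]
This alternating sum vanishes on every monomial that omits a variable. Hence $n\ge\deg G\ge s-1$. \qed

\subsection{Proof of Theorem~\ref{thm:fund}}
We use the theorem of \citet{border1991} in its form for independent, asymmetric types \citep{mierendorff2011,che2013}.
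\begin{quote}
Let $q_k:[a_k,b_k]\to[0,1]$ be measurable. There are measurable $r_k:C\to[0,1]$ with $\sum_kr_k\le1$ and $\E[r_k\mid c_k]=q_k(c_k)$ almost everywhere if and only if, for all measurable sets $E_k$,
\[
\sum_k\E\big[q_k\one\{c_k\in E_k\}\big]\le1-\prod_k\Pr[c_k\notin E_k].
\]
\end{quote}
If $\OPT=0$, then $y^*=0$ and zero payments work. Otherwise we apply the theorem to $q_k=P_k^*/\OPT$.

\paragraph{Higher costs raise the expected payment.}
Fix thresholds $z_k\in[a_k,b_k)$, and let $\mathcal E$ be the event that $c_k>z_k$ for all $k$. Let $\tau_k$ be the increasing map that carries $F_k$ to its conditional law on $(z_k,b_k]$. Then $\tau_k(c_k)\ge c_k$, and $\tau(c)$ has the law of $c$ given $\mathcal E$.

Fix $c_{-k}$, and regard $y_k^*(\tau(c))$ as a function of $c_k$. It is nonnegative and nonincreasing by Lemma~\ref{lem:basic}. The definition of $p_k^*$ and Fubini's theorem give
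\[
\int p_k^*(\tau(c))\,dF_k=\int y_k^*(\tau(c))\,d\big(\tau_kF_k\big)\ \ge\ \int y_k^*(\tau(c))\,d\big(c_kF_k\big)=\int\varphi_k(c_k)\,y_k^*(\tau(c))\,dF_k.
\]
The inequality follows by integration by parts, because $(\tau_k-c_k)F_k$ is nonnegative and vanishes at both endpoints. Integrating over $c_{-k}$ and summing over $k$, we get
\[
\E\Big[\sum_kp_k^*\,\Big|\,\mathcal E\Big]\ \ge\ \E\big[\varphi(c)\cdot y^*(\tau(c))\big]\ \ge\ \OPT.
\]

\paragraph{Border's inequalities.}
Since $p_k^*\ge0$, it follows that $\sum_k\E[P_k^*\one\{c_k>z_k\}]\ge\OPT\cdot\Pr[\mathcal E]$. Subtracting this from $\sum_k\E P_k^*=\OPT$ yields
\begin{equation}\label{eq:border}
\sum_k\E\big[q_k\one\{c_k\le z_k\}\big]\le1-\prod_k\big(1-F_k(z_k)\big).
\end{equation}
The inequality also holds when some $z_k=b_k$, since its right side is then $1$.

For $z<z'$ we have $P_k^*(z)-P_k^*(z')\ge z\,(Q_k^*(z)-Q_k^*(z'))\ge0$, so $q_k$ is nonincreasing. Among sets $E_k$ of a given probability, a lower interval therefore maximizes $\E[q_k\one\{c_k\in E_k\}]$. Thus \eqref{eq:border} implies all of Border's inequalities. Taking $z_j=a_j$ for $j\ne k$ in \eqref{eq:border} shows that $q_k\le1$ on $(a_k,b_k]$. The same bound holds at $a_k$, since $q_k$ is continuous by Lemma~\ref{lem:basic}.

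\paragraph{The mechanism.}
Take the shares $r_k$ given by Border's theorem. Let $N_k$ be the null set of types at which $\E[r_k\mid c_k]\ne q_k(c_k)$. At a profile where $c_k\in N_k$ for exactly one $k$, give share $q_k(c_k)$ to that creator and zero to the others. Where this happens for two or more creators, give zero to everyone. Now the interim identity holds at every type, and the shares still sum to at most $1$.

Let $\cM_8$ order $y^*$ and pay $p_k=\OPT\cdot r_k$. Its interim payments are $P_k^*$, so it satisfies IC and IR. Its total payment is at most $\OPT$ and has mean $\OPT$, so it equals $\OPT$ almost surely. A broker collects at most $\OPT$ at every report profile, and IR forces $\E t_k\ge0$ for each client. Hence $\Pi_S(\cM_8)\le\OPT$. \qed

\end{document}
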